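# Message Batching with Unknown Sampling Statistics—A Time-Shift Perturbation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** We study time-based message batching at a sensor node, where a batching time trades message delay against preamble energy. The existing unbiased gradient estimator requires the receiver's sampling epochs to form a renewal process with a known density, and the associated algorithm is proved to converge only if the cost has a single stationary point. We assume instead that the sampling process is stationary, independent of the arrivals, and subject to a moment condition. By shifting the observed epochs in time, we obtain an estimator that uses only time stamps and is unbiased over a finite horizon for arbitrary arrivals. No density need exist. For stationary, jointly ergodic inputs whose sample paths split into cycles, a controller based on this estimator converges to the set of global minimizers of the long-run cost. Under an integrability condition on the cycles, the estimator is also exactly unbiased for the long-run derivative. For nonstationary traffic whose cycle costs have bounded fourth moments, a second controller has expected cost within $O(\sqrt N)$ of that of the best fixed batching time over $N$ messages. This order is optimal already for Poisson sampling, whenever preamble time is weighted more heavily than delay.

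**Keywords** Wireless sensor network · Perturbation analysis · Batching · Stationary point processes · Regret

## 1 Introduction

The lifetime of a Wireless Sensor Network (WSN) depends largely on how long its radios stay on. Under Low-Power Listening (LPL), a receiver sleeps except for brief samplings of the channel, and a sender transmits a preamble until one of these samplings detects it (Polastre et al. 2004; Buettner et al. 2006). Preambles are expensive, so a sender may hold a message for a time $W$ in the hope that later messages will share its preamble. A good value of $W$ depends on statistics that are rarely known in advance.

Ning and Cassandras (2010) formulated this problem and solved it for Poisson inputs. For general arrivals they used Smoothed Perturbation Analysis (SPA) (Gong and Ho 1987; Fu and Hu 1997) to estimate the derivative of the cost of $N$ messages. They proved that the estimator is unbiased (their Theorems 2 and 3) and that a Stochastic Approximation (SA) algorithm driven by it converges (their Theorem 4). Three restrictions remain. The sampling process must be renewal with a bounded density, and this density and its convolutions appear in the estimator. The derivative estimated is that of the $N$-message cost, which differs from the long-run cost. Finally, convergence requires fixed statistics and a unique stationary point.

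Other unbiased methods also use distributional information. The generalized likelihood ratio method (Peng et al. 2018) needs the input densities, and the steady-state estimator of Wang and Rhee (2026) needs a transition density and its gradient. Che et al. (2024) avoid such information by smoothing the dynamics, and Li et al. (2026) use finite differences, in both cases at the price of a bias. Inoue et al. (2026) optimize a queue with unknown statistics through an explicit gradient formula, assuming a unique stationary point.

In this paper, we let stationarity play the role of the density. Translating a stationary sampling process does not change its law, so the sample cost may be averaged over translations without changing its mean. The average is Lipschitz in $W$ and can be differentiated path by path. Throughout, the sampling process is stationary, independent of the arrivals, and satisfies a moment condition (Assumption 1). We make two contributions.

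*Estimation.* We give an estimator computed from time stamps alone that is unbiased for the finite-horizon derivative under any arrival process (Theorem 1). The sampling process may be periodic or correlated. For stationary ergodic inputs whose paths split into suitably integrable cycles, the estimator is unbiased for the long-run derivative (Theorem 2).

*Optimization.* For stationary ergodic inputs with cycles, we obtain convergence to the global optimum along a single sample path, however many local minima there are (Theorem 3). For arbitrary traffic with bounded fourth moments of the cycle costs, we obtain regret $O(\sqrt N)$ (Theorem 4). A lower bound of the same order holds for Poisson sampling when the preamble weight exceeds one (Theorem 5).

Smoothing before differentiating is the principle of SPA, and stationary point process methods have been used in perturbation analysis before (Brémaud and Lasgouttes 1993). Replaying one path under many parameter values is concurrent estimation (Cassandras and Panayiotou 1999). The tree in Theorem 4 follows the algorithmic chaining of Cesa-Bianchi et al. (2017). Cohen-Addad and Kanade (2017) and Balcan et al. (2018) optimize discontinuous losses on line when the discontinuities are well dispersed. They compete with the best realized loss, and their bounds carry logarithmic factors. We compete with the best expected cost, which is a weaker benchmark, but we allow the discontinuities to be strongly dependent and lose no logarithm. Harada et al. (2026) study regret against experts for TCP acknowledgment, where service is immediate and has a fixed price.

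Section 2 sets up the model and its cycles. Section 3 computes the derivative of the shift-averaged cost. Section 4 develops the estimators and the controllers, Section 5 gives examples, and Section 6 concludes.

## 2 Problem description and discrete event model

### 2.1 LPL and the batching time

A message that finds the sender's buffer empty opens a *Batching Period* (BP) and starts a timer of length $W\in[0,b]$, where $b>0$ is fixed. When the timer expires, the preamble begins. The next sampling epoch closes the BP and delivers all buffered messages. Each unit of delay costs $1$, and each unit of preamble time costs $\alpha>0$.

We assume that the controller can read the time stamps of all past arrivals and sampling epochs. The cost of exchanging them is not modeled.

### 2.2 Discrete event model

Let $a=(a_1<\dots<a_n)$ be a list of arrival times, and let $s\subset\mathbb R$ be a locally finite set of epochs that is unbounded above. With timer $w$, the $i$th BP is opened by message $I_i$ and closed at time $T_i$, where

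$$I_1=1,\qquad T_i=\min\{x\in s: x>a_{I_i}+w\},\qquad I_{i+1}=\min\{j: a_j\ge T_i\}. \tag{1}$$

A message $j$ in this BP has delay $D_j=T_i-a_j$, and the preamble has length $P_i=T_i-a_{I_i}-w$. If there are $B(w;a,s)$ BPs, the total cost is

$$C(w;a,s)=\sum_{j=1}^n D_j+\alpha\sum_{i=1}^{B}P_i. \tag{2}$$

We *charge* each message its delay, and we charge $\alpha P_i$ to message $I_i$ in addition. The charge of a message does not depend on later arrivals.

The actual arrival times are $A_1<A_2<\cdots$, and the actual set of epochs is $S$. Write $\rho(t)=\min\{x\in S:x>t\}-t$.

**Assumption 1** *The point process $S$ is independent of the arrivals, and $S+u$ has the same law as $S$ for every $u\in\mathbb R$. Moreover,*

$$K_0=\sup_t E\big[(1+|S\cap[t,t+1]|)(1+\rho(0))\big]<\infty. \tag{3}$$

We denote the intensity of $S$ by $\mu$. Condition (3) holds if $\rho(0)$ and $|S\cap[0,1]|$ have finite second moments. It also holds for every stationary renewal process whose inter-sampling time $X$ has $E[X^2]<\infty$, including the periodic one. Indeed, given the two epochs adjacent to $0$, the mean count in any unit interval is bounded by a constant, and $E[\rho(0)]=E[X^2]/(2E[X])$. If $E[X^2]=\infty$, the mean delay is infinite.

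The finite-horizon and long-run costs are

$$J_N(W)=\frac1N E\big[C(W;A_1,\dots,A_N,S)\big],\qquad J(W)=\lim_{N\to\infty}\frac1N C(W;A_1,\dots,A_N,S).$$

Theorem 2 gives conditions under which the limit exists.

Fix a *shift range* $h\ge0$ and define

$$m_j=(1+\alpha)\big(b+h+\rho(A_j+b)\big),\qquad \kappa_j=|S\cap[A_j-h,A_j+b]|. \tag{4}$$

Suppose that the epochs are $S+u$ with $u\in[0,h]$, and that all timers lie in $[0,b]$. The timer of the BP containing message $j$ expires by time $A_j+b$, so this BP closes by time $A_j+b+\rho(A_j+b)+u$. A preamble is no longer than the delay of the message that opens its BP. Hence *the charge of message $j$ is at most $m_j$*.

### 2.3 Cuts and cycles

Call message $j$ a *cut* if there is an epoch $x\in S$ with $A_{j-1}<x\le A_j-h$ for which one of the following holds:

(a) $x>A_{j-1}+b$;

(b) for some message $i<j$, we have $x>A_i+b$ and $S$ has no epoch in $(A_i-h,x)$.

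Test (a) detects a long silence in the traffic, and test (b) a long sleep of the receiver. Both can be decided at time $A_j$, and neither involves the timer. If the arrival sequence has a first message, that message also counts as a cut.

A *cycle* consists of a cut and all messages before the next cut. Let $\mathcal C(j)$ be the cycle containing message $j$, and put

$$M(j)=\sum_{i\in\mathcal C(j)}m_i,\qquad K(j)=\sum_{i\in\mathcal C(j)}\kappa_i .$$

**Lemma 1** *Let $j'<j$ be consecutive cuts. Start the system empty at or before message $j'$, with epochs $S+u$ for some $u\in[0,h]$ and with any timers in $[0,b]$. Then message $j$ opens a BP.*

*Proof* Note that $A_{j-1}<x+u\le A_j$. Under (a), the timer of the BP containing message $j-1$ expires before $x+u$, so this BP closes by time $x+u$.

Under (b), none of the messages $i+1,\dots,j-1$ is a cut, because that would require an epoch in $(A_i,A_{j-1}]$. Thus $i\ge j'$, and message $i$ belongs to the run. The timer of its BP expires before $x+u$, and $x+u$ is the first point of $S+u$ after $A_i$. This BP therefore closes at $x+u$ and delivers every remaining message up to $j-1$. □

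The cost of a path is thus the sum of the costs of its cycles. Each cycle cost is known, for all $w$ and $u$, when the next cut arrives.

The next lemma shows that cycles are short in the usual models. We say that a stream has *rate at most* $r$ if its stochastic intensity is bounded by $r$. Its future can then be realized as a thinning of an independent Poisson process of rate $r$.

**Lemma 2** *Let Assumption 1 hold, and let $\rho(0)$ and $|S\cap[0,1]|$ have moments of all orders. Suppose that one of the following holds:*

*(i) the arrivals have rate at most $\bar\lambda$;*

*(ii) $h=0$, the process $S$ has rate at most $\bar\mu$, and $A_{j+\nu}>A_j+b$ for all $j$ and some fixed integer $\nu$;*

*(iii) the gaps of $S$ are at most $\bar x$, and among any $\nu$ consecutive interarrival times one exceeds $b+h+\bar x$.*

*Then every moment of $M(j)$ and $K(j)$ is bounded uniformly in $j$. The bounds depend on the arrivals only through $\bar\lambda$ or $\nu$.*

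*Proof* Let $q(L)=\sup_j\Pr(\text{none of } j+1,\dots,j+L\text{ is a cut})$, with $q(0)=1$. We first show that $q(L)$ decays faster than any power of $L$.

**Case (i).** Take an integer $r\ge b+h$, and set $t_l=A_j+2rl$ and $x_l=t_l+\rho(t_l)$ for $l=1,\dots,r$. With probability at least $1-r\Pr(\rho(0)>r)$, all $\rho(t_l)\le r$. The intervals $[x_l-b,x_l+h)$ are then disjoint and lie in $(A_j,A_j+4r^2]$. If one of them contains no arrival, the first message after it is a cut by (a). Conditioning on $S$ and on the arrivals up to $A_j$, and using the dominating Poisson process, we get

$$q(r^3+1)\le r\Pr(\rho(0)>r)+\big(1-e^{-\bar\lambda(b+h)}\big)^r+\Pr\big(\mathrm{Poisson}(4\bar\lambda r^2)>r^3\big).$$

**Case (ii).** Condition on the arrivals. The intervals $(A_i,A_i+b]$ for $i=j,j+\nu,\dots,j+(r-1)\nu$ are disjoint. If one of them contains no epoch, the first message at or after $A_i+\rho(A_i)$ is a cut by (b). If also $\rho(A_i)\le rb$, this message has index at most $i+r\nu$. Hence

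$$q(2r\nu)\le \big(1-e^{-\bar\mu b}\big)^r+r\Pr(\rho(0)>rb).$$

**Case (iii).** Test (a) gives $q(\nu)=0$.

Messages $i$ and $j$ share a cycle with probability at most $q(|i-j|)$. The law of $m_i$ does not depend on $i$. For $p\ge1$, the Minkowski and Cauchy–Schwarz inequalities give

$$\|M(j)\|_p\le\|m_1\|_{2p}\sum_{l\in\mathbb Z} q(|l|)^{1/(2p)}<\infty .$$

The same argument applies to $K(j)$. □

## 3 Analytical solution for a shifted sample path

In this section $a$ and $s$ are deterministic. We omit $a$ from the notation and compute $m_j$ and $\kappa_j$ from $a$ and $s$. Let

$$\mathcal T=\{a_j-x:\ 1\le j\le n,\ x\in s\},$$

a locally finite set whose elements are counted without multiplicity. Define the jump

$$\Delta(w;s)=C(w;s)-C(w-;s).$$

The left limit $C(w-;s)$ is obtained by running (1) with $x\ge a_{I_i}+w$ in place of $x>a_{I_i}+w$.

For the epochs $s+u$, the timer enters (1) only through tests of the form $x+u>a_j+w$. These are the tests $w<u-t$ with $t\in\mathcal T$. Between consecutive points of $u-\mathcal T$, the BP structure is therefore constant and the cost has slope $-\alpha B$. The cost is also right-continuous in $w$. For $0\le w<w'\le b$ it follows that

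$$C(w';s+u)-C(w;s+u)=\sum_{t\in\mathcal T}\mathbf 1\{w<u-t\le w'\}\,\Delta(u-t;s+u)-\alpha\int_w^{w'}B(v;s+u)\,dv. \tag{5}$$

We record one consequence for later use. For a closed interval $\Theta\subset[0,b]$, let $o(\Theta)=\sup_{w,w'\in\Theta}|C(w;s)-C(w';s)|$. Then

$$o(\Theta)\le\Big(\sum_j m_j\Big)\Big(\frac{|\Theta|}{b}+\mathbf 1\{s\cap(a_j+\Theta)\ne\emptyset\text{ for some }j\}\Big). \tag{6}$$

If the indicator is $1$, this follows from $0\le C\le\sum_j m_j$. Otherwise it follows from (5) with $u=0$ and from $\alpha B\le\alpha n\le\sum_jm_j/b$.

The jumps in (5) are the reason why the ordinary sample derivative is biased. To remove them, take $h>0$ and define

$$\bar C(w)=\frac1h\int_0^hC(w;s+u)\,du,\qquad \bar B(w)=\frac1h\int_0^hB(w;s+u)\,du .$$

The set $\mathcal U(w)=(\mathcal T+w)\cap(0,h]$ consists of the shifts that place an epoch exactly $w$ time units after an arrival. For $w\in(0,b]$, put

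$$G(w)=\frac1h\sum_{u\in\mathcal U(w)}\Delta(w;s+u)-\alpha\bar B(w). \tag{7}$$

**Lemma 3** *The function $G$ is left-continuous on $(0,b]$ and has right limits on $[0,b)$. It satisfies*

$$\bar C(w')-\bar C(w)=\int_w^{w'}G(v)\,dv,\qquad \sup_w|G(w)|\le\alpha n+\frac1h\Big(\sum_j\kappa_j\Big)\Big(\sum_jm_j\Big). \tag{8}$$

*Proof* Average (5) over $u\in(0,h]$. Only finitely many $t$ contribute. In the term belonging to $t$, substitute $v=u-t$. This term becomes

$$\frac1h\int_w^{w'}\mathbf 1\{0<t+v\le h\}\,\Delta(v;s+t+v)\,dv. \tag{9}$$

Summing over $t$ gives the identity in (8).

An element of $\mathcal U(v)$ has the form $a_j+v-x$ with $x\in[a_j-h,a_j+b]$, so $|\mathcal U(v)|\le\sum_j\kappa_j$. Both costs in $\Delta$ lie in $[0,\sum_jm_j]$, and $\bar B\le n$. This proves the bound.

It remains to examine the integrand of (9) for a fixed $t$. Its two costs are computed by (1) with epochs $x+t+v$ and timer $v$. The timer tests read $x+t>a_j$ for one cost and $x+t\ge a_j$ for the other, so they do not involve $v$. The other tests decide whether $a_j<x+t+v$. The outcome of each such test is a left-continuous step function of $v$, and so is $\mathbf 1\{0<t+v\le h\}$. Only finitely many tests matter for $v\in(0,b]$, and between their steps both costs are affine in $v$. The integrand is therefore left-continuous with right limits.

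Finally, $B(\cdot\,;s+u)$ is continuous at $v$ unless $u\in\mathcal T+v$. Hence $\bar B$ is continuous by bounded convergence. □

## 4 On-line gradient estimation and optimization

### 4.1 Time-shift perturbation analysis

#### 4.1.1 The finite-horizon cost

Let $G$ be the function (7) for the observed arrivals $A_1,\dots,A_N$ and the observed epochs $S$.

**Theorem 1** *Let Assumption 1 hold, let the arrival process be arbitrary, and let $h>0$. Then $J_N$ is Lipschitz on $[0,b]$, and*

$$\frac{dJ_N(W)}{dW^-}=E\Big[\frac{G(W)}N\Big]\quad(0<W\le b),\qquad \frac{dJ_N(W)}{dW^+}=E\Big[\frac{G(W+)}N\Big]\quad(0\le W<b).$$

*Proof* For each $u$, the pair $(A,S+u)$ has the same law as $(A,S)$. Hence $E[\bar C(w)]=NJ_N(w)$.

Condition on the arrivals, translate $S$ by $-(A_i+b)$, and cover the interval in $\kappa_j$ by unit intervals. Then (3) gives

$$E[\kappa_jm_i]\le\lceil b+h\rceil(1+\alpha)(1+b+h)K_0$$

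for all $i$ and $j$. The bound in (8) is therefore integrable, and Fubini's theorem yields

$$J_N(w')-J_N(w)=\frac1N\int_w^{w'}E[G(v)]\,dv .$$

By dominated convergence, $E[G(\cdot)]$ is bounded and left-continuous, with right limits $E[G(\cdot\,+)]$. All the assertions follow. □

Both sides of each identity are affine in $\alpha$. Comparing coefficients gives separate unbiased estimators for the delay and the preamble, the two quantities treated in Theorems 2 and 3 of Ning and Cassandras (2010). The parameter $h$ is not a bandwidth, since the bias is zero for every $h>0$.

*Remark 1* Theorem 1 requires $S$ to be in equilibrium, which is not needed when the density is known. This requirement cannot simply be dropped, as an argument in the manner of Rosenblatt (1956) shows.

Let $N=1$ and $A_1=0$. Let $S$ be a renewal process started at $0$, with a continuous density $g$ supported in $[2W/3,2W]$ and $g(W)>0$. Wald's identity gives $J_1'(W)=(1+\alpha)E[X]g(W)-\alpha$. Choose continuous densities $g_k=g(1+\phi_k)$ with $|\phi_k|\le1/2$, $\phi_k(W)=1/2$, and $\phi_k=0$ outside $(W-1/k,W+1/k)$.

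Consider an integrable estimator that reads a bounded number of inter-sampling times. The likelihood ratios are bounded and tend to $1$ almost surely, so its mean under $g_k$ tends to its mean under $g$. The derivative under $g_k$ has a different limit. No such estimator is unbiased for all these densities.

#### 4.1.2 The long-run cost

**Assumption 2** *The arrivals form a two-sided sequence with stationary interarrival times. The sequence $\omega_j=\big((A_{j+i}-A_j)_{i\in\mathbb Z},\,S-A_j\big)$, $j\in\mathbb Z$, is ergodic. For the chosen $h>0$, message $0$ is a cut with positive probability.*

Stationarity of $(\omega_j)$ already follows from Assumption 1 and the stationarity of the interarrival times. Let $\chi_j$ be the indicator that $j$ is a cut. Let $\bar C_j$ and $G_j$ be the functions of Section 3 for the arrivals in $\mathcal C(j)$ and the epochs $S$. Define

$$\widehat G_N(W)=\frac1N\sum_{j=1}^N\chi_jG_j(W). \tag{10}$$

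**Theorem 2** *Let Assumptions 1 and 2 hold.*

*(a) For each $W\in[0,b]$, the limit $J(W)$ exists almost surely and equals $E[\chi_0\bar C_0(W)]<\infty$.*

*(b) Suppose also that $E[\chi_0K(0)M(0)]<\infty$. Then $J$ is Lipschitz, and for every $N\ge1$ and $W\in(0,b]$,*

$$E\big[\widehat G_N(W)\big]=\frac{dJ(W)}{dW^-}.$$

*Moreover, $\widehat G_N(W)$ converges almost surely to this derivative. The same statements hold for $\widehat G_N(W+)$ and the right derivative on $[0,b)$.*

*Proof* By ergodicity there are infinitely many cuts in both directions. For $y_i=y(\omega_i)\ge0$, stationarity gives the standard cycle formula

$$E\Big[\chi_0\sum_{i\in\mathcal C(0)}y_i\Big]=\sum_{i\ge0}E\big[y_0;\ -i\text{ is the last cut}\le0\big]=E[y_0]. \tag{11}$$

Let $\ell_i(W,u)$ be the charge of message $i$ when the system with epochs $S+u$ is started empty at the beginning of $\mathcal C(i)$. This is a function of $\omega_i$, bounded by the integrable variable $m_i$. By Lemma 1, the system started at message $1$ has these same charges for all but finitely many $i$. By Birkhoff's theorem, its average cost converges almost surely to $E[\ell_0(W,u)]$.

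The law of this system does not depend on $u$. Therefore $E[\ell_0(W,u)]=J(W)$ for every $u\in[0,h]$. Applying (11) with $y_i=\ell_i(W,u)$ and averaging over $u$ proves (a).

For (b), equation (11) gives $E[\chi_0|\mathcal C(0)|]=1$. By (8), $\chi_0\sup_w|G_0(w)|$ is then integrable, and

$$J(w')-J(w)=\int_w^{w'}E[\chi_0G_0(v)]\,dv .$$

As in Theorem 1, the integrand is bounded and left-continuous, with right limits $E[\chi_0G_0(v+)]$. This identifies both one-sided derivatives. The summands in (10) form a stationary ergodic sequence, which gives unbiasedness and almost sure convergence. □

Under the hypotheses of Lemma 2(i) or (iii), cuts have positive probability, the condition in (b) holds, and $\widehat G_N(W)$ has moments of all orders.

### 4.2 Implementation of the estimator

The estimator (10) is computed one cycle at a time.

1. Record arrivals and epochs, and apply tests (a) and (b) to each arrival.
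2. When a cycle ends, list its shifts $u\in\mathcal U(W)$. There are at most $K(j)$ of them.
3. For each shift, run (1) on the cycle twice with epochs $S+u$, once with $>$ and once with $\ge$. Accumulate the difference of the costs, divided by $h$.
4. Subtract $\alpha\bar B(W)$, which is the integral of a step function.
5. Discard the data that are not needed for later cycles.

None of these steps uses the timer that was actually applied. One observed path therefore provides the estimate at every $W$.

### 4.3 Optimization with stationary traffic

Since the whole gradient function is available, we integrate it rather than follow it locally. At each cut $j\ge1$, the controller sets the timer for the new cycle to

$$W_j\in\arg\min_{w\in[0,b]}F_j(w),\qquad F_j(w)=\int_0^w\sum_{1\le i<j}\chi_iG_i(v)\,dv. \tag{12}$$

**Theorem 3** *Let Assumptions 1 and 2 hold. Almost surely, $J(W_j)\to\min J$ along the cuts, and the distance from $W_j$ to the set of global minimizers tends to zero. If the global minimizer $W^*$ is unique, then $W_j\to W^*$ and the cost per message actually incurred converges to $J(W^*)$ almost surely.*

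*Proof* By Lemma 3,

$$F_j(w)=\sum_{1\le i<j}\chi_i\big(\bar C_i(w)-\bar C_i(0)\big).$$

The functions $\chi_i\bar C_i$ form a stationary ergodic sequence in the space of continuous functions on $[0,b]$. Their supremum norms are at most $\chi_iM(i)$, which has mean $E[m_0]<\infty$ by (11).

Birkhoff's theorem holds for integrable random elements of a separable Banach space (Krengel 1985, Section 4.2). Together with Theorem 2(a), it shows that $J$ is continuous and that almost surely

$$\varepsilon_j=\sup_w\big|F_j(w)/j-J(w)+J(0)\big|\to0.$$

By (12), $J(W_j)-\min J\le2\varepsilon_j$. Compactness of $[0,b]$ gives the claims about $W_j$.

Now let $W^*$ be unique, and put $\Theta_\delta=[W^*-\delta,W^*+\delta]\cap[0,b]$. Let $o_j(\Theta_\delta)$ be the oscillation in (6) for the cycle $\mathcal C(j)$. Eventually $W_j\in\Theta_\delta$. From then on, the cost of the cycle starting at $j$ differs from its cost under $W^*$ by at most $o_j(\Theta_\delta)$. An unfinished last cycle contributes at most $\max_{1\le j\le N}\chi_jM(j)$, which is negligible compared with $N$ because $\chi_0M(0)$ is integrable.

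The two average costs thus differ asymptotically by at most $E[\chi_0o_0(\Theta_\delta)]$. Almost surely no point $A_i+W^*$ is an epoch. By (6) and dominated convergence, this expectation tends to zero as $\delta\downarrow0$. □

*Remark 2* In the iterative scheme of Ning and Cassandras (2010), each step observes a new $N$-message path. If these paths are independent, we also obtain rates.

Let $W_k$ minimize the integral of the average of $k$ independent copies of $G/N$, and let $e(w)$ be the error of this average. If $\sup_wE|G(w)|^3<\infty$, the Marcinkiewicz–Zygmund inequality gives $\sup_w\|e(w)\|_3\le\sigma_k$ with $\sigma_k=O(k^{-1/2})$. Let $W^*$ minimize $J_N$. The excess $\zeta=J_N(W_k)-J_N(W^*)$ is at most the integral of $|e|$ between $W^*$ and $W_k$, so $E[\zeta]\le b\sigma_k$.

Suppose in addition that $J_N(w)-J_N(W^*)\ge\gamma(w-W^*)^2$ on $[0,b]$ for some $\gamma>0$. Then

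$$\zeta\le2\zeta-\gamma(W_k-W^*)^2\le2\int_0^b\big(|e(w)|-\gamma|w-W^*|\big)_+dw .$$

Since $E(|e(w)|-y)_+\le\min(\sigma_k,\sigma_k^3/y^2)$, we get $E[\zeta]\le8\sigma_k^2/\gamma=O(1/k)$.

### 4.4 Optimization with arbitrary traffic

We now drop Assumption 2 and take $h=0$. The first $N$ messages split into cycles $k=1,2,\dots$, with the last one truncated at message $N$. Let $c_k(w)$ be the cost of cycle $k$ under timer $w$.

Choose $d$ with $2^d\ge N$, and bisect $[0,b]$ repeatedly to form a binary tree of closed intervals of depth $d$. Each internal node $\Theta$ has a left child $\Theta^-$, a right child $\Theta^+$, and a probability $p_k(\Theta)$, initially $1/2$.

At the start of cycle $k$, the controller descends from the root, moving right with probability $p_k(\Theta)$. It uses the left endpoint of the leaf that it reaches as the timer.

When the cycle ends, it computes values $v_k$. At a leaf, $v_k$ is the value of $c_k$ at the left endpoint. At an internal node,

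$$v_k(\Theta)=p_k(\Theta)v_k(\Theta^+)+(1-p_k(\Theta))v_k(\Theta^-).$$

With $z_k(\Theta)=v_k(\Theta^+)-v_k(\Theta^-)$, every node then takes the projected SA step

$$p_{k+1}(\Theta)=\Pi_{[0,1]}\Bigg[p_k(\Theta)-\frac{z_k(\Theta)}{\sqrt{2\sum_{i\le k}z_i(\Theta)^2}}\Bigg]. \tag{13}$$

No step is taken while the denominator is zero. The controller uses no statistics of either input. Denote its total cost by $C^{\mathrm{alg}}_N$.

**Theorem 4** *Let Assumption 1 hold, let the arrival process be arbitrary, and put $\Lambda=\big(\frac1N\sum_{j\le N}E[M(j)^4]\big)^{1/4}$. For every $W\in[0,b]$, which may depend on the entire arrival sequence,*

$$E\big[C_N^{\mathrm{alg}}\big]-E\big[C(W;A_1,\dots,A_N,S)\big]\le12\,\Lambda\,\big(1+\sqrt{\mu b}\big)\sqrt N. \tag{14}$$

*Under the hypotheses of Lemma 2, $\Lambda$ is bounded independently of $N$.*

*Proof* We first recall the standard estimate for the step size in (13) (Streeter and McMahan 2010). Fix a node and a number $e\in[0,1]$. Put $V_k=\sum_{i\le k}z_i^2$ and $\eta_k=(2V_k)^{-1/2}$, and ignore the initial terms with $V_k=0$. Projection does not increase distances, so

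$$(p_k-e)z_k\le\frac{(p_k-e)^2-(p_{k+1}-e)^2}{2\eta_k}+\frac{\eta_kz_k^2}{2}.$$

Let $V$ be the final value of $V_k$. Since $\eta_k$ is nonincreasing and $\sum_kz_k^2/\sqrt{V_k}\le2\sqrt V$, summation gives

$$\sum_k(p_k-e)z_k\le\sqrt{2V}. \tag{15}$$

The cycles, the functions $c_k$, and the probabilities $p_k$ are determined by $(A,S)$. By Lemma 1, the conditional mean of $C_N^{\mathrm{alg}}$ given $(A,S)$ is $\sum_kv_k([0,b])$.

Let $[0,b]=\Theta_0\supset\dots\supset\Theta_d$ be a branch containing $W$, chosen as a function of $W$. Write $o_k(\Theta)$ for the oscillation of $c_k$ on $\Theta$. Each $v_k(\Theta)$ is an average of values of $c_k$ on $\Theta$, so $|z_k(\Theta)|\le o_k(\Theta)$. Also,

$$v_k(\Theta_r)-v_k(\Theta_{r+1})=(p_k(\Theta_r)-e)z_k(\Theta_r),$$

where $e=1$ if $\Theta_{r+1}$ is the right child and $e=0$ otherwise. Telescoping along the branch and using (15), we obtain

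$$\sum_k\big(v_k(\Theta_0)-c_k(W)\big)\le\sum_{r<d}\Big(2\sum_ko_k(\Theta_r)^2\Big)^{1/2}+\sum_ko_k(\Theta_d). \tag{16}$$

Let $\mathcal E_{j,r}$ be the event that $S$ meets $A_j+\Theta_r$, and put $y=(\mu b)^{1/4}$. The branch is independent of $S$, so stationarity gives $\Pr(\mathcal E_{j,r})\le y^42^{-r}$. By (6),

$$\sum_ko_k(\Theta_r)^2\le2\sum_{j\le N}M(j)^2\big(4^{-r}+\mathbf 1_{\mathcal E_{j,r}}\big).$$

The Cauchy–Schwarz inequality, applied jointly to the sum and the expectation, bounds the mean of the right side by $2N\Lambda^2(4^{-r}+y^22^{-r/2})$. No independence between the events $\mathcal E_{j,r}$ is needed. By Jensen's inequality, the first term on the right of (16) has mean at most

$$2\Lambda\sqrt N\sum_{r\ge0}\big(2^{-r}+y2^{-r/4}\big)\le\Lambda\sqrt N(4+13y).$$

In the same way, the last term of (16) has mean at most

$$\sum_{j\le N}E\big[M(j)(2^{-d}+\mathbf 1_{\mathcal E_{j,d}})\big]\le N\Lambda\big(2^{-d}+y^22^{-d/2}\big)\le\Lambda\sqrt N(1+y^2).$$

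Since $5+13y+y^2\le12(1+y^2)$, inequality (14) follows. The final assertion is Lemma 2. □

For example, with Poisson sampling of unknown rate, the regret is $O(\sqrt N)$ uniformly over all deterministic arrival sequences with $A_{j+\nu}>A_j+b$.

*Remark 3* Ning and Cassandras (2010) ask about policies that use both time and queue length. Suppose that the preamble starts when the timer expires or when $Q$ messages are buffered, whichever happens first. It still starts within time $b$ of the opening of the BP, so Lemma 1 and the bound $m_j$ remain valid. For fixed $Q$, inequality (6) also remains valid. As $w$ ranges over $\Theta$, the start of the preamble of a BP opened at $a_j$ either is constant or stays in $a_j+\Theta$.

To learn $Q\in\{1,\dots,2^l\}$ as well, add $l$ binary levels above the root. By (15), each level adds at most $\sqrt2\Lambda\sqrt N$ to (14). The controller then competes with the best pair $(W,Q)$.

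We finally show that the order in (14) cannot be reduced.

**Theorem 5** *Let $\alpha>1$, and let $S$ be Poisson with a known rate $\mu$. There is $c>0$ such that the following holds for all sufficiently large $N$. Consider any randomized controller that chooses a timer in $[0,b]$ at the opening of each BP, using all past arrivals and epochs. There is a deterministic sequence of at most $N$ arrivals, with $A_{j+2}>A_j+b$, on which its expected cost exceeds $\min_WE[C(W;A,S)]$ by at least $c\sqrt N$.*

*Proof* Since $\alpha>1$, we can choose $\tau\in(0,b]$ so small that

$$\pi=\frac{\mu\tau}{\alpha(1-e^{-\mu\tau})}<1 .$$

Let $n=\lfloor N/2\rfloor$, and let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with mean $\pi$. Burst $i$ has one message at time $iL$ and, if $\xi_i=1$, a second at time $iL+\tau$. Take $L>\tau+b$ so large that $e^{-\mu(L-\tau-b)}\le1/n$. Under any controller, the buffer is then empty just before $iL$ with probability at least $1-1/n$.

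Condition on a past that leaves the buffer empty, and on the timer $w$ chosen at $iL$. The first message has mean charge $w+(1+\alpha)/\mu$. A second message joins the same BP with probability $e^{-\mu(\tau-w)_+}$ and then has mean charge at least $1/\mu$. Otherwise it opens a BP and has mean charge at least $(1+\alpha)/\mu$. The mean charge of the burst is therefore at least

$$\varphi(w)=w+\frac{1+\alpha+\pi}{\mu}+\frac{\pi\alpha}{\mu}\big(1-e^{-\mu(\tau-w)_+}\big).$$

This function is concave on $[0,\tau]$ and increasing after $\tau$. By the choice of $\pi$,

$$\varphi(0)=\varphi(\tau)=\varphi^*:=\tau+\frac{1+\alpha+\pi}{\mu}.$$

Thus $\varphi\ge\varphi^*$. Averaged over $\xi$, the expected cost of the controller is at least $(n-1)\varphi^*$.

Now fix $\xi$ and consider the constant timers $0$ and $\tau$. If burst $i$ finds an empty buffer, its mean charge is $(1+\alpha+\xi_i)/\mu+\xi_i\tau/\pi$ under the first and $(1+\alpha+\xi_i)/\mu+\tau$ under the second. If it does not, its conditional mean charge is at most $2(1+\alpha)(b+1/\mu)$, by the bound $m_j$. With $\Xi=\sum_i\xi_i$, we obtain

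$$\min_WE[C(W;A,S)\mid\xi]\le\frac{n(1+\alpha)+\Xi}{\mu}+\tau\min\{n,\Xi/\pi\}+O(1).$$

The mean of the right side is $n\varphi^*-\frac{\tau}{2\pi}E|\Xi-n\pi|+O(1)$. By the central limit theorem, $E|\Xi-n\pi|$ is at least a positive multiple of $\sqrt n$ for large $n$. The regret averaged over $\xi$ is therefore at least $c\sqrt N$, and some value of $\xi$ attains this bound. □

These sequences satisfy Lemma 2(ii) with $\nu=2$, so Theorems 4 and 5 match on the same class of inputs.

## 5 Examples

### 5.1 Poisson and Markov modulated arrivals

Poisson processes and irreducible finite-state Markov modulated Poisson processes have bounded rate and are mixing. Their product with any ergodic sampling process is therefore ergodic, and ergodicity passes to the message-stationary version (Baccelli and Brémaud 2003).

By Lemma 2(i), Theorems 1–4 apply to these arrivals whenever $S$ is stationary and ergodic and $\rho(0)$ and $|S\cap[0,1]|$ have all moments. This includes the Poisson and Gamma sampling models simulated by Ning and Cassandras (2010), now with the sampling law unknown.

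The distinction between $J_N$ and $J$ matters even here. Under Assumption 1, $J_1(W)=W+(1+\alpha)E[\rho(0)]$, which is minimized at $0$. For Poisson inputs with arrival rate $\lambda$ and $\alpha>1+\mu/\lambda$, their Theorem 1 shows that $J$ has a positive minimizer. The estimator (10) is unbiased for the derivative of $J$ even when $N=1$.

### 5.2 Periodic sampling

Let the receiver wake once per time unit, with a uniformly distributed phase. The inter-sampling time has no density, so the SPA estimator is not defined. With $h=1$, the function $\bar C$ does not depend on the phase. Hence $G$ is exactly the left derivative of the expected cost given the arrivals.

Take Poisson arrivals of rate $\lambda$, and let $Y$ be the exponential time from a delivery to the next arrival. The next BP has length $V=\lfloor Y+W\rfloor+1-Y$. The renewal reward theorem gives

$$J(W)=\frac{E\big[V+\lambda V^2/2+\alpha(V-W)\big]}{1+\lambda E[V]} .$$

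Set $\alpha=\lambda$ and let $\lambda\to\infty$. For an integer $k\ge1$ and $W\in(k-1,k)$,

$$J(W)\to\frac k2+\frac{k-W}{k}.$$

The limit at $k-\frac14$ is smaller than the limits at $k-\frac34$ and $k+\frac14$. For any integer $b\ge2$ and all large $\lambda$, the continuous function $J$ therefore has a local minimum in each interval $(k-\frac34,k+\frac14)$, $k=1,\dots,b-1$.

Jensen's inequality gives $J(W)\ge E[V]/2\ge W/2$, whereas $J(\frac34)\to\frac34$. A local minimum can thus be worse than the global one by an arbitrarily large factor. The controller (12) still converges to the set of global minimizers.

## 6 Conclusions

We have shown that the sensitivity of the batching cost can be estimated without bias from time stamps alone, provided that the sampling process is stationary, independent of the traffic, and satisfies the moment condition (3). For stationary ergodic paths with cycles, the estimator leads to global convergence. For arbitrary traffic with bounded fourth moments of the cycle costs, the regret is $O(\sqrt N)$, and this order cannot be improved in general.

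Theorems 2–4 rely on cuts, and so they do not cover inputs such as uninterrupted dense traffic with rapid periodic sampling. Removing this restriction remains open. So do the choice of $h$ that minimizes the variance and the treatment of receivers whose sampling reacts to the traffic.
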